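# Tight Robustness Bounds for Aggregating Certified Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

CAST (Zhao et al., 2026) combines certified teacher policies through state-dependent weights that favor locally robust teachers. An attacker can move these weights, so the student may be less robust than its teachers. We determine how much loss is unavoidable. We consider $N$ bounded Lipschitz teachers with Lipschitz robustness scores, and Euclidean states and actions of arbitrary dimension. The student mixes the teachers, and its average score must be within a fixed tolerance of the best score at every state.

The usual softmax analysis gives a Lipschitz constant $O(\log N)$. We prove that the optimal worst-case constant is $\Theta(\sqrt{\log\log N})$, with matching dependence on the other parameters. The lower bound allows full knowledge of the teachers and also holds for CAST's mixture-median action. For teachers that are Gaussian means of bounded maps at a fixed noise scale, the optimal constant is bounded independently of $N$. The optimal weights are obtained non-constructively, and we show that they cannot be found cheaply in general: with a limited query budget and sufficiently large dimensions, the optimal constant is $\Theta(\sqrt{\log N})$.

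## 1 Introduction

Certified policies are expensive to train, which makes it attractive to reuse them. Zhao et al. [1] propose CAST, which scores each teacher by its local robustness and gives more weight to teachers with better scores. Their action certificates add two terms, one for the movement of the teachers and one for the movement of the weights. Softmax weights are guaranteed to lose at most $\eta$ in score when their inverse temperature is $(\log N)/\eta$. With this choice, the second term grows like $\log N$.

We ask how far such certificates can be improved by *any* choice of weights with the same score guarantee. There are three difficulties.

**First, bounding the weights separately is wasteful.** For weights computed from the current scores, $\ell_1$ sensitivity of order $(\log N)/\eta$ is unavoidable [2]. A sharp bound must use the geometry of the states and of the actions.

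**Second, the teachers and the weights move together.** Averaging the weights over nearby states does not average the student, because each teacher acts differently at those states.

**Third, a lower bound must defeat a fully informed designer.** Such a designer can coordinate the weights across the whole state space. It is not enough to exhibit one sensitive input for each aggregation formula.

Our contributions are as follows:

- We determine the optimal Lipschitz constant for Lipschitz teachers, up to universal factors (Thm. 1). The term $\sqrt{\log\log N}$ counts the scales at which the second difficulty occurs.
- We show that Gaussian mean smoothing removes the dependence on $N$ (Thm. 2).
- We determine the cost of computing the weights from a limited number of teacher queries in high dimension (Thm. 3).

With all other parameters fixed, the results are:

| Weights | Teachers | Worst-case Lipschitz constant |
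|---|---|---|
| Softmax, usual analysis | Lipschitz | $O(\log N)$ |
| Best query-limited rule, high dimension | Lipschitz, or even constant | $\Theta(\sqrt{\log N})$ |
| Best possible | Lipschitz | $\Theta(\sqrt{\log\log N})$ |
| Best possible | Gaussian mean-smoothed | $\Theta(1)$ |

## 2 Related Work

This work relates to certified aggregation, Lipschitz selection, and metric geometry. Certified aggregation methods analyze particular rules [1, 3]. For input-dependent mixtures, the usual bound adds the sensitivity of the weights to that of the experts [1, 4]. Epasto et al. [2] give optimal trade-offs for maps from scores to weights. Their dimension-free $\ell_2$ bound covers constant orthonormal teachers, but not general or moving ones. General Lipschitz selection through the Steiner point loses the square root of the action dimension [5]. We know of no earlier sharp bound for moving teachers and unrestricted weights.

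Our proofs borrow several ideas. The reduction to reversible chains and the use of a resolvent follow Ball [6]. Entropy bounds on total variation appear in [7]. The hard instance uses the graph covers of [8, 9], the random-walk argument of [10], and the averaging along geodesics that shows trees have Yu's property A [11]. Thm. 3 combines Gaussian perturbed leaders [12], a cube argument in the style of Enflo [13], and a hidden random direction as in oracle lower bounds [14].

## 3 Preliminaries

**Teachers and gates.** Unmarked norms are Euclidean, logarithms are natural, and $N\ge2$. An *instance* consists of teachers $a_i:\mathbb R^n\to\mathbb R^d$ and scores $u_i:\mathbb R^n\to\mathbb R$, for $i\in[N]$. Each teacher is $L$-Lipschitz and satisfies $\|a_i\|\le D$. Each score is $1$-Lipschitz. After rescaling, CAST's smoothed action values and margin scores have this form [1, Lems. 1 and 3].

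A *gate* is a map $w:\mathbb R^n\to\Delta^{N-1}$. Its student and its score regret are
$$\pi_w(s)=\sum_i w_i(s)a_i(s),\qquad \operatorname{reg}_w(s)=\max_i u_i(s)-\sum_i w_i(s)u_i(s).$$
The gate is *$\eta$-accurate* if $\operatorname{reg}_w\le\eta$ everywhere. A $K$-Lipschitz student moves its action by at most $K\epsilon$ under any attack of radius $\epsilon$.

**Nonlinear students.** A policy $\pi$ *follows* $w$ if, for every state $s$, coordinate $j$, and $c\in\mathbb R$,
$$|\pi_j(s)-c|\le4\sum_iw_i(s)\,|a_{i,j}(s)-c|.\tag{1}$$
The mixture $\pi_w$ follows $w$. So does CAST's continuous student, the coordinate-wise median of a Gaussian mixture centered at the teacher actions (Lem. 3).

## 4 The Resolvent Gate

Both optimal gates come from an averaged version of the problem.

### 4.1 Reduction to Networks

A *network* consists of a finite set $X\subset\mathbb R^n$, a probability vector $m>0$ on $X$, and symmetric conductances $c_{xy}>0$ for $x\ne y$, such that
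$$\sum_{\{x,y\}}c_{xy}\|x-y\|^2=1,\qquad \sum_yc_{xy}\|x-y\|^2\le4m(x)\quad(x\in X).\tag{2}$$

**Lemma 1 (From averages to certificates).** *For each pair of distinct states, let $\psi_{xy}(w)$ be a continuous convex function of $(w(x),w(y))$. Suppose every network admits $w:X\to\Delta^{N-1}$ with*
$$\sum_xm(x)\operatorname{reg}_w(x)\le\eta/2,\qquad\sum_{\{x,y\}}c_{xy}\psi_{xy}(w)\le1.$$
*Then some $\eta$-accurate gate on $\mathbb R^n$ satisfies $\psi_{xy}(w)\le\|x-y\|^2$ for all $x\ne y$.*

### 4.2 Weights on a Network

For a pair $\{x,y\}$, write $\nabla f=f(x)-f(y)$. Define
$$Hf(x)=\frac1{m(x)}\sum_yc_{xy}(f(x)-f(y)),\qquad \mathcal E(f,g)=\sum_{\{x,y\}}c_{xy}\langle\nabla f,\nabla g\rangle=\langle Hf,g\rangle_m,$$
and $\mathcal E(f)=\mathcal E(f,f)$. The operator $H$ is self-adjoint and nonnegative on $L^2(m)$, and $P_\tau=e^{-\tau H}$ is a reversible Markov kernel.

Let $w^0(x)$ put all its mass on a best-scoring teacher at $x$. The *resolvent gate* is
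$$w=(I+tH)^{-1}w^0,\qquad t=\eta^2/32,\qquad\text{so that}\qquad Hw=(w^0-w)/t.\tag{3}$$

**Lemma 2 (Regret and weight variation).** *The resolvent gate takes values in $\Delta^{N-1}$ and satisfies*
$$\sum_xm(x)\operatorname{reg}_w(x)\le\eta/2,\qquad\sum_{\{x,y\}}c_{xy}\|\nabla w\|_1^2\le\frac{\log N}{t}.$$

Both lemmas are proved in Appx. A.

## 5 Optimal Robustness Certification

### 5.1 Lipschitz Teachers

**Theorem 1 (Optimal action certificate).** *There are universal constants $c,C>0$ such that the following holds. For $N\ge2$ and $L,D,\eta>0$, let*
$$\Lambda=\frac D\eta+L\sqrt{\log\Big(2+\frac{D^2\log N}{L^2\eta^2}\Big)}.$$

*(a) Every instance has an $\eta$-accurate gate with $\operatorname{Lip}(\pi_w)\le C\Lambda$. The same gate satisfies $\|w(s)-w(s')\|_1\le8\eta^{-1}\sqrt{\log N}\,\|s-s'\|$.*

*(b) For some finite $n,d$, there is an instance on which every policy that follows an $\eta$-accurate gate has Lipschitz constant at least $c\Lambda$.*

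To see the source of the rate, take $L=D=\eta=1$. Each dyadic band of the spectrum of $H$ carries $O(1)$ of the student's energy. The whole spectrum above $\log N$ also carries $O(1)$, by Lem. 2. This leaves $O(\log\log N)$ bands. The hard instance forces constant energy at that many scales, in orthogonal blocks of action coordinates. The full proofs are in Appx. B and C.

### 5.2 Smoothed Teachers

**Theorem 2 (A certificate independent of $N$).** *Suppose $a_i(s)=\mathbb E f_i(s+\delta)$, where $\delta\sim\mathcal N(0,\sigma^2I)$ and each $f_i$ is measurable with $\|f_i\|\le D$. For any $1$-Lipschitz scores, some $\eta$-accurate gate satisfies*
$$\operatorname{Lip}(\pi_w)\le\frac D\sigma+\frac{3D}\eta.$$
*For every $N\ge2$, this is optimal in the worst case up to a universal factor.*

The proof, in Appx. D, uses the fact that all teachers share one smoothing kernel. The term $D/\sigma$ cannot be replaced by a constant multiple of the teachers' actual Lipschitz constant (Remark 1).

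For a finite action set $\mathcal A$, apply Thm. 2 to the centered vectors of action values, with $D=\sqrt{|\mathcal A|}(V_{\max}-V_{\min})/2$. Let $K=D/\sigma+3D/\eta$. The difference of two mixed action values is $\sqrt2K$-Lipschitz. A greedy action with gap $g$ is therefore unchanged under perturbations of norm less than $g/(\sqrt2K)$, however many teachers there are.

### 5.3 Query-Limited Gates

A *$q$-query gate* is a fixed measurable randomized procedure. Given $s$, it adaptively chooses $q$ states, observes all teacher actions and scores there, and returns a point of $\Delta^{N-1}$. The weight vector $w(s)$ is its expected output. Softmax is a one-query gate. So is an exact winning probability $\mathbb P[f(s+\delta)=i]$, if the winner is computed from the observations at $s+\delta$.

**Theorem 3 (The cost of limited access).** *Let $k=\lfloor\log_2N\rfloor$.*

*(a) Some one-query gate is $\eta$-accurate and has $\operatorname{Lip}(\pi_w)\le C(L+D/\eta)\sqrt{\log N}$ on every instance, with $C$ universal.*

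*(b) Suppose $d\ge k$ and $n\ge2(k+3)^2\log(8q\sqrt k)$. If a $q$-query gate is $\eta$-accurate on all instances with constant teachers, then on one of them*
$$\operatorname{Lip}(\pi_w)\ge\frac{D\sqrt k}{1500\,\eta}.$$

For constant teachers, Thm. 2 with $\sigma=\eta$ gives a gate with constant $4D/\eta$. For large $N$, matching it requires a number of queries exponential in $n/\log^2N$, up to a factor $O(\sqrt{\log N})$. The full proof is in Appx. E.

## 6 Conclusion

Favoring the best-scoring of $N$ Lipschitz teachers costs $\Theta(\sqrt{\log\log N})$ in worst-case sensitivity. The cost is constant for mean-smoothed teachers at a fixed noise scale. It is $\Theta(\sqrt{\log N})$ for query-limited gates in high dimension.

These results concern actions and score regret, not cumulative reward. The optimal gates solve a convex feasibility problem on a finite state set, but on $\mathbb R^n$ we prove only their existence. The lower bounds use large dimensions and general Lipschitz scores, which need not be CAST's margins. Thm. 1(b) requires (1), which we do not claim for log-sum-exp aggregation. Thm. 2 does not cover quantile-smoothed teachers.

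## References

[1] Z. Zhao, Y. Cai, Z. Lu, L. Guo, I. Lee, S. Pang, and M. Xue. CAST: Certifiable aggregation of smoothed teachers for robust policy adaptation. *NeurIPS*, 2026.

[2] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.

[3] Z. Yang, L. Li, X. Xu, B. Kailkhura, T. Xie, and B. Li. On the certified robustness for ensemble models and beyond. *ICLR*, 2022.

[4] E. N. Spotorno, J. R. Campos, and A. A. M. Fröhlich. Position: Certifiable state integrity should be built from local validity, not global scale. arXiv:2601.21249, 2026.

[5] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections: long version. arXiv:1708.00811, 2017.

[6] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.

[7] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

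[8] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.

[9] M. I. Ostrovskii. Low-distortion embeddings of graphs with large girth. arXiv:1108.2542, 2011.

[10] N. Linial, A. Magen, and A. Naor. Girth and Euclidean distortion. *Geom. Funct. Anal.*, 2002.

[11] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.*, 2000.

[12] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[13] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

## A Proofs for the Resolvent Gate

### A.1 Proof of Lem. 1

Fix a finite set $X$ with at least two states. The functions $\operatorname{reg}_w(x)/\eta$ and $\psi_{xy}(w)/\|x-y\|^2$ are continuous and convex on the compact convex set $(\Delta^{N-1})^X$. We want all of them to be at most $1$. By the minimax theorem, it suffices to make each convex combination at most $1$. By continuity, we may assume that its coefficients are positive.

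Such a combination has the form
$$\theta\sum_x\nu(x)\operatorname{reg}_w(x)/\eta+(1-\theta)\sum_{\{x,y\}}c_{xy}\psi_{xy}(w),$$
where $\nu$ is a probability vector and $\sum_{\{x,y\}} c_{xy}\|x-y\|^2=1$. Put
$$m(x)=\tfrac12\nu(x)+\tfrac14\sum_yc_{xy}\|x-y\|^2.$$
This defines a network with $\nu\le2m$, so the hypothesis supplies the required $w$.

Thus every finite family of constraints is feasible. Each constraint is closed in the compact product $(\Delta^{N-1})^{\mathbb R^n}$, so all of them hold simultaneously for some $w$. □

### A.2 Proof of Lem. 2

Since $1-e^{-\tau\lambda}\le\tau\lambda$ and $\mathcal E(\mathrm{id})=1$,
$$\sum_{x,y}m(x)P_\tau(x,y)\|x-y\|^2=2\langle\mathrm{id},(I-P_\tau)\mathrm{id}\rangle_m\le2\tau.\tag{4}$$
The matrix $T=(I+tH)^{-1}=\int_0^\infty e^{-r}P_{tr}\,dr$ is stochastic with positive entries. By (4), its mean squared displacement is at most $2t$. A best teacher at $y$ has regret at most $2\|x-y\|$ at $x$. The average regret is therefore at most $2\sqrt{2t}=\eta/2$.

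Discard the indices with $w_i\equiv0$. The other weights are positive everywhere. Pinsker's inequality, applied in both directions, gives $\|\nabla w\|_1^2\le\sum_i\nabla w_i\,\nabla\log w_i$. By (3),
$$\sum_{\{x,y\}}c_{xy}\|\nabla w\|_1^2\le\frac1t\sum_xm(x)\sum_i\big(w_i^0(x)-w_i(x)\big)\log w_i(x)\le\frac{\log N}t.$$
The last step uses $w_i^0\log w_i\le0$ and the bound $\log N$ on entropy. □

## B Proof of Thm. 1(a)

Fix a network, let $w$ be its resolvent gate, and write $G=\pi_w$. For an interval $B$, let $G_B$ be the spectral projection of $G$ onto the eigenvalues of $H$ in $B$. Energies add over disjoint intervals.

Put $\mu_0=\max\{1/t,L^2/D^2\}$ and $\mu_j=2^j\mu_0$. Let $J$ be the least nonnegative integer with $\mu_J\ge(\log N)/t$.

**Low frequencies.** Since $\|G\|_m\le D$,
$$\mathcal E(G_{[0,\mu_0]})\le\mu_0D^2\le D^2/t+L^2.\tag{5}$$

**Middle frequencies.** By (3), $\|Hw(x)\|_1\le2/t$ for every $x$. As $w-P_\tau w=\int_0^\tau P_rHw\,dr$, we get
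$$\|G(x)-\pi_{P_\tau w}(x)\|\le2D\tau/t.$$
Moreover,
$$\pi_{P_\tau w}(x)-P_\tau G(x)=\sum_yP_\tau(x,y)\sum_iw_i(y)\big(a_i(x)-a_i(y)\big).$$
By Jensen's inequality and (4), this function has $L^2(m)$ norm at most $L\sqrt{2\tau}$. Hence
$$\|G-P_\tau G\|_m\le2D\tau/t+L\sqrt{2\tau}.$$
Take $\tau=1/\mu$. For $\lambda\in(\mu,2\mu]$ we have $1-e^{-\tau\lambda}\ge1/2$, so
$$\mathcal E(G_{(\mu,2\mu]})\le8\mu\|G-P_\tau G\|_m^2\le\frac{64D^2}{t^2\mu}+32L^2.\tag{6}$$

**High frequencies.** On a pair $\{x,y\}$, write $\bar f=(f(x)+f(y))/2$. The product rule $\nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f$ is exact. Applying it twice gives, for any $\varphi:X\to\mathbb R^d$,
$$\langle\nabla G,\nabla\varphi\rangle=\Big\langle\sum_i\bar w_i\nabla a_i,\nabla\varphi\Big\rangle+\sum_i\nabla w_i\,\nabla\langle a_i,\varphi\rangle-\sum_i\nabla w_i\,\langle\nabla a_i,\bar\varphi\rangle.$$
Multiply by $c_{xy}$ and sum over pairs. We bound the three terms in order.

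1. The first is at most $L\sqrt{\mathcal E(\varphi)}$, by Cauchy–Schwarz and (2).
2. The second equals $\sum_xm(x)\sum_iHw_i(x)\langle a_i(x),\varphi(x)\rangle$, which is at most $(2D/t)\|\varphi\|_m$.
3. The third has absolute value at most $L\sum c_{xy}\|\nabla w\|_1\|x-y\|\|\bar\varphi\|$. By (2), $\sum c_{xy}\|x-y\|^2\|\bar\varphi\|^2\le2\|\varphi\|_m^2$. Cauchy–Schwarz and Lem. 2 then give the bound $L\sqrt{2(\log N)/t}\,\|\varphi\|_m$.

Choose $\varphi=G_{(\mu_J,\infty)}$. Then $\mathcal E(G,\varphi)=\mathcal E(\varphi)$ and $\|\varphi\|_m^2\le\mathcal E(\varphi)/\mu_J$. Since $\mu_J\ge\max\{1,\log N\}/t$,
$$\sqrt{\mathcal E(\varphi)}\le3L+2D/\sqrt t.\tag{7}$$

**Combining the ranges.** Sum (5), the square of (7), and (6) for $\mu=\mu_0,\dots,\mu_{J-1}$. This gives
$$\mathcal E(G)\le K^2:=137D^2/t+(19+32J)L^2.$$
Since $J\le1+\log_2\big(1+D^2\log N/(L^2t)\big)$, we have $K=O(\Lambda)$. By Lem. 2, the hypothesis of Lem. 1 holds with
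$$\psi_{xy}(w)=\frac{\|\pi_w(x)-\pi_w(y)\|^2}{2K^2}+\frac{t\,\|w(x)-w(y)\|_1^2}{2\log N}.$$
Both claims follow. □

## C Proof of Thm. 1(b)

### C.1 The Mixture Median

**Lemma 3.** *For any $\sigma_a>0$, the median $v$ of $\sum_iw_i\,\mathcal N(a_i,\sigma_a^2)$ satisfies $|v-c|\le4\sum_iw_i|a_i-c|$ for all $c\in\mathbb R$.*

*Proof.* By translation and reflection, assume $c=0$ and $v>0$. Let $\Phi$ be the standard normal CDF. The function $h(x)=\Phi(x/\sigma_a)-1/2$ is odd, increasing, and concave on $[0,\infty)$, and $\sum_iw_ih(a_i-v)=0$.

If $a\le v/2$, then $h(a-v)\le-h(v/2)$. Otherwise, $h(a-v)\le h(a)\le(2a/v)h(v/2)$. In both cases,
$$h(a-v)\le(4|a|/v-1)\,h(v/2).$$
Averaging over the $a_i$ proves the claim. □

### C.2 The Hard Instance

**Lemma 4.** *Let $R,J\ge1$ be integers with $2^J\le R$ and $3\cdot8^R\le N$. There is an instance with $L=150$ and $D=50\cdot2^{J/2}$ on which every policy following a $(\sqrt R/100)$-accurate gate has Lipschitz constant at least $\sqrt J/5$.*

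*Proof.* **States.** We use the cover from [8]. Take a finite $3$-regular graph of girth $g>3000R$, with edge set $E$ and a base vertex $v_0$. The vertices of $\Gamma$ are the subsets $x\subseteq E$ whose boundary modulo $2$ is $v_0+v$ for some vertex $v=v(x)$. Join $x$ to $x\triangle\{e\}$ for each edge $e$ at $v(x)$. The map $x\mapsto v(x)$ is a covering, so $\Gamma$ is $3$-regular and has girth at least $g$.

Identify subsets with their indicator vectors in $\mathbb R^E$. Then
$$\min\{\|x-y\|^2,g\}=\min\{\operatorname{dist}_\Gamma(x,y),g\}.\tag{8}$$
Indeed, each step changes one coordinate, so $\|x-y\|^2\le\operatorname{dist}_\Gamma(x,y)$. If $\|x-y\|^2<g$, then $x\triangle y$ is a forest with boundary $v(x)+v(y)$. It is therefore empty or a simple path from $v(x)$ to $v(y)$. This path lifts to a path of the same length from $x$ to $y$.

**Scores.** Greedily color $\Gamma$ with at most $3\cdot8^R$ colors, so that distinct vertices of one color are at graph distance greater than $3R$. Each nonempty color class $Z_i$ gives one teacher. We repeat teachers, with their scores, to reach $N$. Set
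$$u_i(s)=-\min_{z\in Z_i}\|s-z\|.$$
Let $U_i$ be the union of the graph balls of radius $R$ centered in $Z_i$. These balls are trees, at mutual distance greater than $R$.

At $x\in\Gamma$ the best score is $0$. By (8), $u_i(x)\le-\sqrt R$ whenever $x\notin U_i$. An accurate gate therefore gives these teachers total weight at most $1/100$.

**Teachers.** For $0\le k<J$, put $\ell_k=2^k$ and $r_k=2500\ell_k$. Gaussian kernels are positive definite, so there are maps $b_k:\Gamma\to\mathbb R^{|\Gamma|}$ with
$$\langle b_k(x),b_k(y)\rangle=r_k\,e^{-\|x-y\|^2/r_k}.$$
They satisfy $\|b_k(x)\|=\sqrt{r_k}$ and $\|b_k(x)-b_k(y)\|^2\le2\|x-y\|^2$.

For $x\in U_i$, let $px$ be the next vertex toward the center of its ball, with $p$ fixing the center. The action $a_i(x)$ has $J$ blocks,
$$a_i^{(k)}(x)=\frac1{\ell_k}\sum_{j=0}^{\ell_k-1}b_k(p^jx).$$
Each block has norm at most $\sqrt{r_k}$, and
$$\|a_i^{(k)}(x)-b_k(x)\|\le\sqrt{2\ell_k}=\tfrac{\sqrt2}{50}\sqrt{r_k}.\tag{9}$$

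We now check the Lipschitz constant. Along an edge the sum telescopes:
$$\|a_i^{(k)}(x)-a_i^{(k)}(px)\|=\ell_k^{-1}\|b_k(x)-b_k(p^{\ell_k}x)\|\le\sqrt{2/\ell_k}.$$
If $x\neq y$ lie in one ball, they are joined inside it by a path of length $\rho=\|x-y\|^2$. Hence
$$\|a_i(x)-a_i(y)\|^2\le\sum_{\ell_k>\rho}\frac{2\rho^2}{\ell_k}+\sum_{\ell_k\le\rho}4r_k\le20004\,\rho.$$
If they lie in different balls, the squared difference is at most $\sum_k4r_k\le10^4R\le10^4\|x-y\|^2$. Thus $a_i$ is $150$-Lipschitz on $U_i$.

By Kirszbraun's theorem, $a_i$ extends to $\mathbb R^E$ with the same constant. Project each block of the extension onto the ball of radius $\sqrt{r_k}$. This does not increase the constant or change the values on $U_i$, and it ensures $\|a_i\|\le50\cdot2^{J/2}$.

**The student.** Let $\pi$ follow an accurate gate. Apply (1) in each coordinate of block $k$, and then Minkowski's inequality. With (9), this gives, for every $x\in\Gamma$,
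$$\|\pi^{(k)}(x)-b_k(x)\|\le4\sum_iw_i(x)\|a_i^{(k)}(x)-b_k(x)\|\le4\Big(\frac{\sqrt2}{50}+\frac2{100}\Big)\sqrt{r_k}<\frac{\sqrt{r_k}}5.\tag{10}$$

Let $(X_j)$ be simple random walk on $\Gamma$, started from the uniform distribution. Fix $k$ and put $r=r_k\le1250R$. Balls of radius $r$ are trees, so during the first $r$ steps the graph distance from $X_0$ has drift at least $1/3$. By (8), the variable $\|X_r-X_0\|^2$ lies in $[0,r]$ and has mean at least $r/3$. Since $1-e^{-z}\ge(1-e^{-1})z$ on $[0,1]$,
$$\mathbb E\|b_k(X_r)-b_k(X_0)\|^2\ge\tfrac23(1-e^{-1})r\ge\tfrac9{25}r.$$
By (10) and the triangle inequality in $L^2$,
$$\mathbb E\|\pi^{(k)}(X_r)-\pi^{(k)}(X_0)\|^2\ge r/25.$$
The transition matrix is symmetric, and $1-\lambda^r\le r(1-\lambda)$ for $\lambda\in[-1,1]$. Expanding in eigenvectors therefore gives
$$\mathbb E\|\pi^{(k)}(X_1)-\pi^{(k)}(X_0)\|^2\ge1/25.$$
Sum over the $J$ blocks. Since $\|X_1-X_0\|=1$, we obtain $\operatorname{Lip}(\pi)^2\ge J/25$. □

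### C.3 All Parameter Values

We first give two examples with $n=d=1$, repeating teachers as needed.

- If every teacher equals $Ls$ clipped to $[-D,D]$, then (1) forces $\operatorname{Lip}(\pi)=L$.
- Take constant teachers $\pm D$ with scores $\pm s$. At $s=\pm50\eta$, the worse teacher has weight at most $1/100$. By (1), $\pi(\pm50\eta)$ is within $0.08D$ of $\pm D$. Hence $\operatorname{Lip}(\pi)\ge D/(100\eta)$.

Put $\kappa=D/(L\eta)$ and $Y=\min\{1,\kappa\}^2\log N$. Since $\log(2+\kappa^2\log N)\le\log(2+Y)+\kappa^2$,
$$\Lambda\le2D/\eta+L\sqrt{\log(2+Y)}.$$
If $Y$ is at most a large universal constant, the two examples suffice. Otherwise, take
$$R=\lfloor\log_8(N/3)\rfloor,\qquad J=\big\lfloor\log_2\big(9\cdot10^{-4}\min\{1,\kappa\}^2R\big)\big\rfloor=\Omega(\log(2+Y)).$$
In Lem. 4, multiply states and scores by $\alpha=100\eta/\sqrt R$, and actions by $\alpha L/150$. The tolerance becomes $\eta$ and the teachers become $L$-Lipschitz. Their norms are at most $\alpha L2^{J/2}/3\le D$. The lower bound becomes $L\sqrt J/750$. The worst of the three instances proves the claim. □

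**Remark 1.** Gaussian mean smoothing preserves the bounds $L$ and $D$, and changes each teacher by at most $L\sigma\sqrt n$. Since (10) has slack, Lem. 4 also holds for mean-smoothed teachers with sufficiently small $\sigma$.

## D Proof of Thm. 2

Fix a network and its resolvent gate $w$. Let $\phi_x(z)$ be the square root of the density of $\mathcal N(x,\sigma^2I)$. In $L^2(dz)$,
$$\|\phi_x\|=1,\qquad\|\phi_x-\phi_y\|^2=2-2e^{-\|x-y\|^2/(8\sigma^2)}\le\frac{\|x-y\|^2}{4\sigma^2}.\tag{11}$$
Define $F_x(z)=\sum_iw_i(x)f_i(z)$, and define $F_x^0$ from $w^0$ in the same way. Put $Y_x=\phi_xF_x$. For each $z$, expanding both sides shows
$$\|Y_x-Y_y\|^2=\langle F_x-F_y,\ \phi_x^2F_x-\phi_y^2F_y\rangle+(\phi_x-\phi_y)^2\langle F_x,F_y\rangle.$$
Multiply by $c_{xy}$ and sum over pairs. By (3), the first term contributes
$$\frac1t\sum_xm(x)\phi_x^2\,\langle F_x^0-F_x,F_x\rangle\le\frac{D^2}{4t}\sum_xm(x)\phi_x^2.$$
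Integrate over $z$, and regard $Y$ as a map into $L^2(dz;\mathbb R^d)$. By (2) and (11),
$$\mathcal E(Y)\le\frac{D^2}{4t}+\frac{D^2}{4\sigma^2}.$$
Since $\pi_w(x)=\int\phi_xY_x\,dz$ and $\|Y_y\|_{L^2}\le D$,
$$\|\pi_w(x)-\pi_w(y)\|\le\|Y_x-Y_y\|_{L^2}+D\|\phi_x-\phi_y\|_{L^2}.$$
Therefore
$$\sqrt{\mathcal E(\pi_w)}\le\frac D{2\sqrt t}+\frac D\sigma\le K:=\frac{3D}\eta+\frac D\sigma.$$
Lems. 1 and 2, with $\psi_{xy}=\|\pi_w(x)-\pi_w(y)\|^2/K^2$, give the upper bound.

For optimality, identical base maps $f_i(z)=D\operatorname{sign}(z_1)$ force the constant $\sqrt{2/\pi}\,D/\sigma$. The constant teachers of Appx. C.3 force $D/(100\eta)$. □

## E Proof of Thm. 3

### E.1 Upper Bound

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, and put $\tau=\eta/(D\sqrt{2\log N})$. Select the first teacher attaining
$$M(s,\xi)=\max_i\{u_i(s)+\tau\langle\xi,a_i(s)\rangle\}.$$
The expected regret is at most $\tau\,\mathbb E\max_i\langle\xi,a_i(s)\rangle\le\eta$. Gaussian integration by parts gives $\pi_w(s)=\tau^{-1}\mathbb E[\xi M(s,\xi)]$. Moreover,
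$$|M(s,\xi)-M(s',\xi)|\le\|s-s'\|+\tau\max_i|\langle\xi,a_i(s)-a_i(s')\rangle|.$$
The last maximum has $L^2$ norm $O(L\sqrt{\log N}\,\|s-s'\|)$. The claim follows from the inequality $\|\mathbb E[\xi h(\xi)]\|\le\|h\|_{L^2}$. □

### E.2 Lower Bound

**Reference instances.** Use the constant teachers $a_z=Dz/\sqrt k$ for $z\in\{\pm1\}^k$, repeated and padded with zero coordinates as needed. Let $h$ denote Hamming distance and put $\delta=500\eta/k$. For $y\in\{\pm1\}^k$, define
$$U_z^y(v)=\tfrac15\big(k\delta-\delta h(y,z)-\|v\|\big)_+.$$
The instance $I(y,s)$ has scores $p\mapsto U_z^y(p-s)$. At its center $s$, accuracy gives $\sum_zw_z(s)h(y,z)\le k/100$. Since $\|a_z-a_y\|=2D\sqrt{h(y,z)/k}$, Jensen's inequality yields $\|\pi_w(s)-a_y\|\le D/5$.

Let $A(y)$ be the mean of this action over centers $s\sim\mathcal N(0,T^2I)$, where $T$ will be large. Write $y^{(j)}$ for $y$ with coordinate $j$ flipped. For uniform $y$,
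$$0.8D^2\le\mathbb E\langle A(y),a_y\rangle=\frac D{2\sqrt k}\sum_{j=1}^k\mathbb E\big[y_j\big(A_j(y)-A_j(y^{(j)})\big)\big].$$
Hence some neighbors $y,y'$ satisfy $\|A(y)-A(y')\|\ge1.6D/\sqrt k$.

**Joining two instances.** Draw a uniform unit vector $\theta$, independent of $s$, and put $s'=s+3\delta\theta$. Let $\chi(p)$ be $\langle p-s,\theta\rangle/\delta-1$ clipped to $[0,1]$. Define
$$u_z(p)=(1-\chi(p))\,U_z^y(p-s)+\chi(p)\,U_z^{y'}(p-s').$$
The two profiles are $\frac15$-Lipschitz and differ by at most $4\delta/5$, and $\chi$ is $(1/\delta)$-Lipschitz. So each $u_z$ is $1$-Lipschitz. Let $\pi$ be the gate's student on this instance.

**Indistinguishability.** The new scores can differ from those of $I(y,s)$ at $p$ only if
$$\langle p-s,\theta\rangle>\delta\quad\text{and}\quad\|p-s\|\le(k+3)\delta.$$
Run the gate at $s$ on both instances with the same random seed. The queries made on $I(y,s)$ are independent of $\theta$. For a unit vector $v$, the spherical cap bound gives $\mathbb P[\langle v,\theta\rangle>\epsilon]\le e^{-n\epsilon^2/2}$. The two runs therefore differ with probability at most
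$$q\,e^{-n/(2(k+3)^2)}\le\frac1{8\sqrt k}.$$
Thus $\|\mathbb E\pi(s)-A(y)\|\le D/(4\sqrt k)$.

Likewise, the new scores can differ from those of $I(y',s')$ only if $\langle p-s',\theta\rangle<-\delta$ and $\|p-s'\|\le(k+3)\delta$. The law of $(s',\theta)$ is within total variation $O(\delta/T)$ of that of $(s,\theta)$. The same argument gives
$$\|\mathbb E\pi(s')-A(y')\|\le\frac D{4\sqrt k}+O(D\delta/T).$$
For large $T$, we conclude that $\|\mathbb E[\pi(s)-\pi(s')]\|\ge D/\sqrt k$. For some realization of $(s,\theta)$, therefore,
$$\operatorname{Lip}(\pi)\ge\frac{D}{3\delta\sqrt k}=\frac{D\sqrt k}{1500\,\eta}.\qquad\square$$
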